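# A Short Proof of Max-Min Fairness Results for Polymatroid Capacity Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a polymatroid rate region, Maddah-Ali, Mobasher, and Khandani gave a recursive algorithm that finds the max-min fair point of the sum-capacity facet, and a greedy algorithm that finds a max-min corner point. This article derives both results from one inequality, whose proof is a single application of submodularity. Each algorithm arranges the users in a sequence of groups, and the inequality concerns the last group that meets a given set of users. No case analysis, nested polymatroids, or characterization of fair points is needed. The proofs hold for every rank function and every way of breaking ties, except that the rate levels of the recursive algorithm increase strictly if and only if it always takes a maximal minimizer. The decomposition of the time-sharing problem is also proved. The results are known and the inequality is of a classical type. The contribution is a shorter, common proof.

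**Index Terms:** Polymatroid, max-min fairness, successive decoding, time-sharing.

## I. Introduction

When several users share a channel, many rate-vectors may attain the sum-capacity, and they may treat the weak users very differently. For a multiaccess channel with fixed independent input distributions, the rate region is a polymatroid [2]. Its corner points are reached by successive decoding, and the rest of its sum-capacity facet by time-sharing.

In [1], Maddah-Ali, Mobasher, and Khandani show how to select a fair point of such a region. Their main result has two halves. If only corner points may be used, a greedy ordering maximizes the minimum rate [1, Theorem 1]. If the whole facet may be used, a recursive algorithm returns a point of the facet with the largest possible minimum rate and with increasing rate levels [1, Theorem 2]. The first half is proved by examining three ways of changing a permutation. The second is proved with two lemmas and a chain of nested polymatroids.

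The facet problem has been studied in several fields. Its solution is the lexicographically optimal base of Fujishige [3]; see [6] for a recent account. In [4], Dutta and Ray use the same recursion for convex games, with the inequalities reversed, and prove that its output is feasible. The shortest complete proof that we have examined is that of Shum and Sung [5, Theorem 20]. It removes the first group of users and applies induction to a new submodular function. Fairness is then obtained by lifting bottleneck sets through the recursion [5, Lemma 19] and invoking a characterization of max-min fair points [5, Lemma 9].

The greedy ordering is an instance of a known principle for bottleneck problems. It appears in scheduling [7], graph degeneracy [8], clustering [9], and V-BLAST detection [10]; see also [11].

This article proves both halves with one lemma. We fix a set of users and remove its members in the *last* group that it meets. The remaining members are still measured by the original rank function, so no second polymatroid arises. When the groups are those of the recursive algorithm, the lemma gives feasibility. When they are the single users of an arbitrary permutation, it gives the optimality of the greedy ordering. Compared with [5], the proof drops the submodularity of the derived functions and both bottleneck lemmas, and it covers the corner points with one more line.

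The gain is in the length and structure of the proof, and no new technique is claimed. The lemma is a version for groups of the classical step that shows corner points to be feasible [12], [13]. For the corner-point theorem taken alone, the argument is the standard one for bottleneck orderings [8], [9]. It is much shorter than the proof in [1], but it only matches that standard argument.

Section II contains the definitions and the lemma. Section III treats the corner points, and Section IV treats the facet and time-sharing. Theorems and algorithms are numbered as in [1], none of whose results is assumed.

*Notation:* The set of users is $E=\{1,\ldots,a\}$, with $a\ge1$. Vectors are in boldface, $\mathbf 1$ is the all-one vector, and $\mathbf x(S)=\sum_{i\in S}x_i$. The symbol $\subset$ allows equality, and $S-T$ is the set difference.

## II. Preliminaries

### A. Polymatroids and Corner Points

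A function $f:2^E\to\mathbb R$ is *submodular* if

$$f(T\cup A)-f(A)\le f(T)-f(T\cap A)\qquad\text{for all }T,A\subset E.\tag{1}$$

It is a *rank function* if it is also nondecreasing and $f(\emptyset)=0$. A rank function defines the polymatroid

$$\mathcal B(f,E)=\{\mathbf x\in\mathbb R_+^a:\ \mathbf x(T)\le f(T)\text{ for all }T\subset E\}.$$

The points of $\mathcal B(f,E)$ with $\mathbf x(E)=f(E)$ form the *sum-capacity facet*. The *corner point* $\mathbf v(\pi)$ of a permutation $\pi$ has the entries

$$v_{\pi(k)}(\pi)=f(\{\pi(1),\ldots,\pi(k)\})-f(\{\pi(1),\ldots,\pi(k-1)\}).\tag{2}$$

### B. The Last-Group Inequality

Let $S^{(0)},\ldots,S^{(t)}$ be an ordered partition of $E$ into nonempty groups. Write

$$A^{(j)}=S^{(0)}\cup\cdots\cup S^{(j-1)},$$

so that $A^{(0)}=\emptyset$ and $A^{(t+1)}=E$. We say that a vector $\mathbf x$ *fits* the partition if

$$\mathbf x(U)\le f(U\cup A^{(j)})-f(A^{(j)})\qquad\text{for all }j\text{ and all }U\subset S^{(j)}.\tag{3}$$

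**Lemma 1.** *Let $f$ be submodular and let $\mathbf x$ fit the partition. For a nonempty $T\subset E$, let $S^{(j)}$ be the last group that meets $T$, and put $L=T\cap S^{(j)}$. Then*

$$\mathbf x(L)\le f(T)-f(T-L).\tag{4}$$

*Proof:* By the choice of $j$, we have $L\cup A^{(j)}=T\cup A^{(j)}$ and $T\cap A^{(j)}=T-L$. Hence (3) and (1) give

$$\mathbf x(L)\le f(T\cup A^{(j)})-f(A^{(j)})\le f(T)-f(T-L).\qquad\blacksquare$$

The proofs of the three theorems use submodularity only through this lemma.

## III. The Max-Min Corner Point

The greedy algorithm of [1] fills the positions of a permutation from the last to the first.

**Algorithm I**

1. Start with $T=E$.
2. For $l=a,a-1,\ldots,1$, let $\pi^*(l)$ be any $z\in T$ that minimizes $f(T-\{z\})$, and delete it from $T$.

**Theorem 1.** *Let $f$ be submodular, for example a rank function. For every output $\pi^*$ of Algorithm I and every permutation $\pi$,*

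$$\min_i v_i(\pi^*)\ge\min_i v_i(\pi).$$

*Proof:* Fix $l$, and let $T=\{\pi^*(1),\ldots,\pi^*(l)\}$ be the set from which $\pi^*(l)$ was chosen. By (2), $\mathbf v(\pi)$ fits the partition $\{\pi(1)\},\ldots,\{\pi(a)\}$. Lemma 1 and the choice of $\pi^*(l)$ therefore give a user $\nu\in T$ with

$$v_\nu(\pi)\le f(T)-f(T-\{\nu\})\le f(T)-f(T-\{\pi^*(l)\})=v_{\pi^*(l)}(\pi^*).$$

Thus every entry of $\mathbf v(\pi^*)$ is at least some entry of $\mathbf v(\pi)$. $\blacksquare$

**Remark:** Apply Theorem 1 to the submodular function $g(S)=f(E-S)-f(E)$. Its corner point for the reverse of $\pi$ is $-\mathbf v(\pi)$. It follows that the *largest* rate is minimized by filling the positions from the first to the last, each time adding to the current set $S$ a user $z\notin S$ that minimizes $f(S\cup\{z\})$.

This is Algorithm II of [1], with the $\arg\max$ printed there changed to $\arg\min$. The change is needed. If $f(\{1\})=2$, $f(\{2\})=3$, and $f(\{1,2\})=4$, the printed rule gives $(1,3)$, whereas $(2,2)$ is also a corner point.

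## IV. The Max-Min Rate-Vector on the Sum-Capacity Facet

### A. The Recursive Allocation

The recursive algorithm of [1] builds an ordered partition and gives one common rate to each group.

**Algorithm III**

1. Start with $j=0$ and $A^{(0)}=\emptyset$.
2. For $U\subset E-A^{(j)}$, write $f^{(j)}(U)=f(U\cup A^{(j)})-f(A^{(j)})$. Let $m^{(j)}$ be the minimum of $f^{(j)}(U)/|U|$ over the nonempty such $U$, and let $S^{(j)}$ be a minimizer.
3. Put $x_i^*=m^{(j)}$ for $i\in S^{(j)}$, and put $A^{(j+1)}=A^{(j)}\cup S^{(j)}$.
4. If $A^{(j+1)}=E$, put $t=j$ and stop. Otherwise, increase $j$ by one and return to Step 2.

In [1], the functions are defined by $f^{(0)}=f$ and $f^{(j+1)}(U)=f^{(j)}(U\cup S^{(j)})-f^{(j)}(S^{(j)})$. These are the functions of Step 2, because the term $f(A^{(j)})$ cancels in the difference.

We call a minimizer in Step 2 *maximal* if no other minimizer contains it. A minimizer of largest size is maximal, and so is a unique minimizer.

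**Theorem 2.** *Let $f$ be a rank function, and let $\mathbf x^*$ be any output of Algorithm III.*

*(I) The vector $\mathbf x^*$ belongs to $\mathcal B(f,E)$, and $\mathbf x^*(E)=f(E)$.*

*(II) The levels satisfy $m^{(0)}\le m^{(1)}\le\cdots\le m^{(t)}$, with strict inequalities if every $S^{(j)}$ is maximal. Moreover,*

$$\min_i x_i^*=m^{(0)}=\min_{\emptyset\ne S\subset E}\frac{f(S)}{|S|}=\max_{\mathbf y\in\mathcal B(f,E)}\ \min_i y_i.$$

*(III) The vector $\mathbf x^*$ is max-min fair: if $\mathbf y\in\mathcal B(f,E)$ and $y_i>x_i^*$, then $y_k<x_k^*\le x_i^*$ for some user $k$.*

Parts (I) and (II) are Theorem 2 and Lemma 2 of [1]. Part (III) is the conclusion of [5, Theorem 20] for rank functions.

*Proof:* Step 2 says that

$$m^{(j)}|U|\le f(U\cup A^{(j)})-f(A^{(j)})\qquad\text{for all }U\subset E-A^{(j)},\tag{5}$$

with equality for $U=S^{(j)}$. Adding these equalities gives

$$\mathbf x^*(A^{(j)})=f(A^{(j)}),\qquad j=0,\ldots,t+1.\tag{6}$$

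**Part (I):** We have $\mathbf x^*\ge0$ because $f$ is nondecreasing, and $\mathbf x^*(E)=f(E)$ by (6). By (5), $\mathbf x^*$ fits the partition. Suppose that $T$ is a smallest set with $\mathbf x^*(T)>f(T)$. Then $T\neq\emptyset$, and subtracting (4) gives $\mathbf x^*(T-L)>f(T-L)$. Since $L\ne\emptyset$, this contradicts the choice of $T$.

**Part (II):** For $j<t$, take $U=S^{(j)}\cup S^{(j+1)}$ in (5). By (6), the right side is $\mathbf x^*(U)$, so

$$m^{(j)}|U|\le m^{(j)}|S^{(j)}|+m^{(j+1)}|S^{(j+1)}|.$$

Hence $m^{(j)}\le m^{(j+1)}$. If $S^{(j)}$ is maximal, then $U$ is not a minimizer, and the inequality is strict.

In either case, $\min_i x_i^*=m^{(0)}$. No $\mathbf y\in\mathcal B(f,E)$ has a larger minimum, since $\mathbf y(S^{(0)})\le f(S^{(0)})=m^{(0)}|S^{(0)}|$.

**Part (III):** Let $i\in S^{(j)}$. By (6), $\mathbf y(A^{(j+1)})\le\mathbf x^*(A^{(j+1)})$. Since $y_i>x_i^*$, some $k\in A^{(j+1)}$ has $y_k<x_k^*$. By Part (II), $x_k^*\le m^{(j)}=x_i^*$. $\blacksquare$

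**Remark:** No rule for ties is stated in [1], but the strict inequalities require one. For $f(S)=|S|$ and $a=2$, the choice $S^{(0)}=\{1\}$ gives $m^{(0)}=m^{(1)}$.

The rule in Part (II) covers every run for which the strict inequalities are true. Indeed, suppose that they hold and that $S^{(j)}\subsetneq U\subset E-A^{(j)}$. Part (I) and (6) give $f^{(j)}(U)\ge\mathbf x^*(U)>m^{(j)}|U|$. Thus $U$ is not a minimizer, and $S^{(j)}$ is maximal.

The vector $\mathbf x^*$ itself does not depend on how ties are broken. Suppose that two outputs $\mathbf x$ and $\mathbf y$ differ. Among the users on which they differ, choose $i$ with the least value of $\min(x_i,y_i)$, say with $x_i<y_i$. Part (III) gives a user $k$ with $y_k<x_k\le x_i$, contrary to the choice of $i$.

### B. Time-Sharing Group by Group

For a permutation $\sigma$ of $S^{(j)}$, let $\mathbf u^{(j)}(\sigma)$ be the corner point given by (2), with $f^{(j)}$ and $S^{(j)}$ in place of $f$ and $E$. Given one permutation $\sigma_j$ of each group, let $(\sigma_0,\ldots,\sigma_t)$ be their concatenation, with $S^{(0)}$ in the first positions. The statement in [1] lists the groups in the opposite order, which is the order of decoding, but its proof places them as we do.

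**Theorem 3.** *Let $f$ be a rank function, and consider any run of Algorithm III.*

*(I) If $\pi=(\sigma_0,\ldots,\sigma_t)$ and $i\in S^{(j)}$, then $v_i(\pi)=u_i^{(j)}(\sigma_j)$.*

*(II) For each $j$, there is a probability distribution $\lambda^{(j)}$ on the permutations of $S^{(j)}$ with $\sum_\sigma\lambda^{(j)}_\sigma\mathbf u^{(j)}(\sigma)=m^{(j)}\mathbf 1$. For any such distributions,*

$$\mathbf x^*=\sum_{\sigma_0,\ldots,\sigma_t}\lambda^{(0)}_{\sigma_0}\cdots\lambda^{(t)}_{\sigma_t}\ \mathbf v\big((\sigma_0,\ldots,\sigma_t)\big).\tag{7}$$

*Proof:*

**Part (I):** Let $P$ be the set of users that precede $i$ in $\sigma_j$. Both sides equal $f(A^{(j)}\cup P\cup\{i\})-f(A^{(j)}\cup P)$.

**Part (II):** For the existence of $\lambda^{(j)}$, which [1] takes from polymatroid theory, we use the separation argument of Derks [14]. If no such distribution exists, then some vector $\mathbf w$ satisfies $\mathbf w\cdot(\mathbf u^{(j)}(\sigma)-m^{(j)}\mathbf 1)<0$ for every $\sigma$. Choose $\sigma$ so that $w_{\sigma(1)}\ge w_{\sigma(2)}\ge\cdots$, and put $P_k=\{\sigma(1),\ldots,\sigma(k)\}$. Summation by parts and (5) give

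$$\mathbf w\cdot\big(\mathbf u^{(j)}(\sigma)-m^{(j)}\mathbf 1\big)=\sum_{k=1}^{|S^{(j)}|-1}\big(w_{\sigma(k)}-w_{\sigma(k+1)}\big)\big(f^{(j)}(P_k)-k\,m^{(j)}\big)\ge0,$$

where the boundary term vanishes because (5) is an equality for $U=S^{(j)}$. This is a contradiction.

Now draw the permutations $\sigma_j$ independently from the distributions $\lambda^{(j)}$. By Part (I), each user $i\in S^{(j)}$ has expected rate $m^{(j)}=x_i^*$. This is (7). $\blacksquare$

## V. Conclusion

For any rank function, both max-min theorems of [1] follow from one inequality about the last group that meets a set of users. With groups of one user, it shows that no permutation has a larger minimum rate than the greedy one. With the groups of the recursive algorithm, it rules out a smallest violated constraint. The ordering of the levels, max-min fairness, and the time-sharing decomposition then follow from the selection rule, with no further use of submodularity.
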